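\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\sens}{\mathfrak{S}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\test}{\mathrm{test}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1.}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
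\newtheorem{observation}{Observation}
\newtheorem{fact}{Fact}

\title{Posterior Sampling without a Value Function:\\
The Price of an Unknown Twist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditioning a language model on a calibrated high-score event controls its
hallucination rate, but for long responses that event can be exponentially
rare. The standard remedy is to guide generation with a \emph{twist}, an
approximation of the value function. A twist is specific to the target,
which calibration has yet to choose. We determine the cost of posterior
sampling when the twist is known only to lie in a class $\G$. For every
class, the worst-case cost of constant accuracy is
$\Theta(K\,\Gamma\,\sens(\G))$ model calls, once $\Gamma/K$ exceeds a constant
depending on $\G$. Here $K$ is the number of claims, $\Gamma$ measures how
tightly the best twists bound the value function from above, and $\sens(\G)$
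is the total sensitivity of the class, a quantity from coreset theory. The
lower bound allows learning and backtracking. The matching sampler makes one
forward pass and never looks at the target. One annotated run per prompt
therefore calibrates a whole family of potentials, with finite-sample risk
control and utility competitive with their exact posteriors. We obtain
polynomial samplers from untrained linear probes and from intransitive
pairwise judges, a quadratically faster rate for sequential Monte Carlo
under coverage assumptions, and a short new approximation scheme for counting
the words of a nondeterministic automaton.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Conformal methods bound the rate at which a language model (LM) makes false
claims, using a heuristic scorer and a set of annotated examples. One way to
do so is to delete doubtful claims from a finished response \citep{mohri}.
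\citet{source} recently proposed to change the sampling distribution
instead. They condition the LM on the event that the product of its
claim-level scores is at least $\tau$, and they choose $\tau$
\emph{off-policy}: a single set of particles per prompt is annotated and
then reweighted for every candidate threshold.

Their particles are independent draws from the base model, and they leave
more efficient sampling as an open direction. The difficulty grows with the
length of the response. If each of $K$ claims is doubtful with constant
probability, an acceptable response may appear once in $e^{\Omega(K)}$ draws,
even when every single claim is easy to get right.

Sequential Monte Carlo (SMC) and backtracking can avoid this cost by steering
partial responses. The guarantees of \citet{rohatgi}, \citet{zhu} and
\citet{golowich} assume that the sampler is handed a \emph{twist}: a numerical
approximation of the probability that a prefix will be completed acceptably.
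That probability depends on the prompt, the position and the conditioning
event, and it can be exponentially small. A practitioner is more likely to
have weaker information, such as hidden states, several uncalibrated scores,
or a judge that compares two prefixes. Moreover, a twist for one event can be
useless for another, so steering appears to be incompatible with off-policy
calibration.

This leads to our question:
\emph{What does it cost to sample from an LM posterior when we know only a
\textbf{class} containing a good twist, and can this be done
\textbf{before} the conditioning event is chosen?}

We answer both parts for every class $\G$. The cost is
\begin{equation}
\label{eq:headline}
 \Theta\big(K\,\Gamma\,\sens(\G)\big)\ \text{model calls},\qquad
 \sens(\G)=\sup_{m}\ \sum_z m(z)\,\sup_{g\in\G}
 \frac{g(z)}{\sum_{z'}m(z')g(z')},
\end{equation}
where $m$ ranges over finitely supported measures and $\Gamma$ measures the
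quality of the best twists in the class. A single known twist has $\sens=1$,
so $\sens(\G)$ is the price of not knowing it. Not knowing the conditioning
event costs nothing further.

The starting point is a detail of \citet{source}. To make their idealized
calibration objective monotone, they replace each importance weight by its
supremum over all thresholds. We use such a supremum to \emph{generate} the
particles. At each step, a prefix receives as many descendants, on average,
as the most favorable twist in the class would give it. One might expect the
resulting overhead to multiply over the $K$ steps. We show that it is paid
only once.

\subsection{Roadmap and Contributions}

\xhdr{Modeling} In Sec.~\ref{sec:prelim} we define \emph{covers}. A cover
bounds the value function from above along most posterior responses and has
small mean under the prior. It may be arbitrarily wrong on individual
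prefixes.

\xhdr{Sampling} In Sec.~\ref{sec:method} we prove \eqref{eq:headline}.
Theorem~\ref{thm:upper} analyzes the sampler, and Theorem~\ref{thm:minimax}
shows that it is optimal up to an absolute constant for every class. The
upper bound improves on earlier work even for a known twist: it reduces the
particle count of \citet{golowich} from order $K^2/\epsilon^2$ to order
$K/\epsilon$ under their coverage assumptions.

\xhdr{Calibration} Theorem~\ref{thm:calibration} combines the sampler with
conformal risk control. Validity needs only exchangeable prompts. For i.i.d.\
prompts, the utility is competitive with every sufficiently safe exact
posterior in the family that has a cover.

\xhdr{Case studies} In Sec.~\ref{sec:cases} we give explicit samplers for
linear probes, pairwise judges, product thresholds over latent states, and
regular constraints. We also identify natural classes whose price is
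exponential.

\section{Preliminaries and Modeling}
\label{sec:prelim}

\subsection{The Posterior Family}

We fix a prompt and suppress it until we discuss calibration. The LM extends
a prefix $u$ by a claim $c$ with probability $p(c\mid u)$. The prefixes of
positive probability form a finite tree. Its leaves are the \emph{responses},
or \emph{finished} prefixes, and each has between $1$ and $K$ claims. For a
response $y$, let $y_{\le k}$ be its first $k$ claims, with $y_{\le k}=y$ when
$k\ge|y|$. We write $Y\sim p$ for a response from the prior and $\mu_k$ for the
law of $Y_{\le k}$. For a measure $m$, we write $m(f)=\sum_u m(u)f(u)$.

A \emph{potential} is a function $\Phi$ from responses to $[0,1]$. Put
$Z=\E\,\Phi(Y)$. Following \citet{source}, we mix the prior with an abstention
$\bot$ of mass $\beta\in[0,1)$. With $b=\beta/(1-\beta)$, and assuming $b+Z>0$,
the posterior is
\begin{equation}
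\label{eq:posterior}
 \pi^\Phi(y)=\frac{p(y)\Phi(y)}{b+Z},\qquad \pi^\Phi(\bot)=\frac{b}{b+Z}.
\end{equation}
Their potentials are $\Phi^\tau(y)=\ind{S(y)\ge\tau}$, where $S(u)$ is the
product of the scores $s_i\in(0,1]$ of the claims in $u$.\footnote{A randomized
scorer is included by treating its finitely many random bits as part of the
claim.} These are expensive to sample without guidance even in the simplest
case.

\begin{observation}
\label{obs:naive}
Let responses have $K\in4\mathbb N$ claims, with i.i.d.\ scores uniform on
$\{\frac12,1\}$. Let $\tau=2^{-K/4}$ and $b=2^{-K}$. Consider a method that
abstains or returns one of $M$ candidates, each of whose first $K/4$ claims
have the prior law. Its total variation (TV) error is at least
$\frac16-Me^{-K/128}$.
\end{observation}

The proof is in Appendix~\ref{app:naive}. The observation applies to
independent particles. It also applies to SMC with the prefix potentials
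$\ind{S(u)\ge\tau}$, which reject nothing during the first $K/4$ steps.

\subsection{From Value Functions to Covers}

The \emph{value} of a prefix is $V(u)=\E[\Phi(Y)\mid Y\text{ extends }u]$. The
sampler cannot evaluate $V$. It sees a \emph{feature} $\phi(u)$ in some set
$\calZ$, such as a hidden state, a list of scores, or the text itself. A
\emph{twist class} $\G$ is a set of functions $\calZ\to[0,\infty)$ that contains
a nonzero function and is closed under multiplication by nonnegative
scalars. For $g\in\G$, we write $g(u)=g(\phi(u))$ if $u$ is unfinished and
$g(u)=0$ otherwise.

\begin{definition}
\label{def:cover}
Twists $g_0,\dots,g_{K-1}\in\G$ \emph{cover} a response $y$ if
\begin{equation}
\label{eq:cover}
 V(y_{\le k+1})\le g_k(y_{\le k})\qquad\text{for all }0\le k<|y|.
\end{equation}
They form a \emph{$(\Gamma,\delta)$-cover} of $\Phi$ if the uncovered responses
have $\pi^\Phi$-probability at most $\delta$ and
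\begin{equation}
\label{eq:mass}
 \sum_{k=0}^{K-1}\mu_k(g_k)\le\Gamma\,(b+Z).
\end{equation}
\end{definition}

For orientation, suppose that one claim can raise the value by a factor of at
most $A$:
\begin{equation}
\label{eq:action}
 V(uc)\le A\,V(u)\qquad\text{whenever }p(c\mid u)>0.
\end{equation}
This is the action-level coverage condition of \citet{rohatgi} and
\citet{golowich}. Suppose also that some $g'_k\in\G$ satisfy
\begin{equation}
\label{eq:twosided}
 V(u)\le g'_k(u)\le\kappa\,(b+V(u))\qquad\text{for all unfinished $u$ of length $k$.}
\end{equation}
Since $\mu_k(V)=Z$, the twists $Ag'_k$ form a $(KA\kappa,0)$-cover, however small
$Z$ is. The cover is never given to the sampler. Its members may be unrelated
to each other, and they may depend on the prompt and on $\Phi$.

\subsection{Total Sensitivity}

For a finitely supported measure $m$ on $\calZ$ and a point $z$ in its support,
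define
\[
 \sigma_\G(m,z)=\sup_{g\in\G:\ m(g)>0}\frac{g(z)}{m(g)},\qquad
 \sens(\G)=\sup_m\sum_z m(z)\,\sigma_\G(m,z),
\]
with $\sup\emptyset=0$. These are the \emph{sensitivity} and \emph{total
sensitivity} of \citet{langberg}. Upper bounds on $\sigma_\G$ will suffice. An
\emph{allocation rule for $\G$ with budget $B$} is a function $\sigma(m,z)\ge0$
such that, for every $m$,
\begin{equation}
\label{eq:rule}
 g(z)\le\sigma(m,z)\,m(g)\quad\text{for all }g\in\G,\ z\in\operatorname{supp}m,
 \qquad\text{and}\qquad\sum_z m(z)\,\sigma(m,z)\le B.
\end{equation}
The rule $\sigma_\G$ has the smallest possible budget, $\sens(\G)$.

\section{Methodology: Sampling and Calibrating without the Twist}
\label{sec:method}

We first give the sampler and its guarantee. We then show that no algorithm
does better, and finally use the sampler for calibration. Proofs are in
Appendix~\ref{app:method}.

\begin{algorithm}[t]
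\caption{Sensitivity Branching}
\label{alg:main}
\begin{algorithmic}[1]
\Require Allocation rule $\sigma$; intensity $N>0$
\State $m_0\gets$ unit mass on the empty prefix
\For{$k=0,\dots,K-1$}
 \State $m_{k+1}\gets$ the restriction of $m_k$ to finished prefixes
 \State $m_k^\circ\gets$ the image under $\phi$ of the restriction of $m_k$ to unfinished prefixes
 \For{each unfinished $u$ with $m_k(u)>0$, independently}
  \State $\sigma_u\gets\sigma(m_k^\circ,\phi(u))$
  \State Draw $\mathrm{Poisson}(N m_k(u)\sigma_u)$ many i.i.d.\ claims from $p(\cdot\mid u)$
  \State For each drawn claim $c$, add $1/(N\sigma_u)$ to $m_{k+1}(uc)$
 \EndFor
\EndFor
\State \Return $m_K$
\end{algorithmic}
\end{algorithm}

\xhdr{The sampler} Algorithm~\ref{alg:main} returns a weighted set of
responses $m_K$. It takes no potential as input. Given $\Phi$ afterwards, we
draw from the \emph{empirical posterior}
\begin{equation}
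\label{eq:empirical}
 \hat\pi^\Phi(y)=\frac{m_K(y)\Phi(y)}{b+m_K(\Phi)},
\end{equation}
where $0/0=0$ and the remaining probability goes to $\bot$. Let
$q^\Phi=\E\,\hat\pi^\Phi$ be the law of this draw.

\begin{theorem}[One run serves every covered potential]
\label{thm:upper}
Run Algorithm~\ref{alg:main} with an allocation rule for $\G$ of budget $B$. It
generates at most $NKB$ claims in expectation, in $K$ parallel rounds. If
$\Phi$ has a $(\Gamma,\delta)$-cover from $\G$, then with
$\epsilon=\delta+4\Gamma/N$,
\[
 \TV(q^\Phi,\pi^\Phi)\le\epsilon
 \qquad\text{and}\qquad
 \E\,|m_K(\Phi)-Z|\le3\sqrt{\epsilon}\,(b+Z).
\]
The same holds if the features, class and rule change with $k$, provided every
rule has budget $B$.
\end{theorem}

The difficulty is that the sensitivities are computed from the particles
themselves. Nothing in our assumptions makes the masses $m_k(g)$ concentrate.
Worse, the survival of a given prefix also brings in its relatives, which
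inflate these masses and so reduce its allocation. The proof follows one
response at a time. It adds to the value function a \emph{reserve}
proportional to the expected twist mass of all future steps. The part of the
reserve released at step $k$ pays for the weight of the next particle on that
response, whatever the state of the population.

\xhdr{Known twist} Let responses have fixed length, let $b=0$, and let $\G$
consist of the multiples of one approximate value function $\hat V$, with
$\mu_k(\hat V)>0$. Then $B=1$, and Algorithm~\ref{alg:main} is SMC with Poisson
resampling and $N$ expected particles. For $M\ge1$, put
\[
 \delta_M=\sum_{k=1}^{K-1}\P_{y\sim\pi^\Phi}
 \left(\frac{V(y_{\le k})}{Z}\ge M\,\frac{\hat V(y_{\le k})}{\mu_k(\hat V)}\right).
\]
Under \eqref{eq:action}, \citet[Sec.~3.1.1]{golowich} bound the TV error of
multinomial SMC by $\delta_M+K\sqrt{MA/N}$. The twists
$g_k=MAZ\,\hat V/\mu_k(\hat V)$ form a $(KMA,\delta_M)$-cover, so
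Theorem~\ref{thm:upper} gives the following.

\begin{corollary}
\label{cor:known}
Under \eqref{eq:action}, SMC with Poisson resampling has TV error at most
$\delta_M+4KMA/N$.
\end{corollary}

\xhdr{Unknown twist} Algorithm~\ref{alg:main} makes no attempt to identify a
good twist. To ask whether doing so could help, we give competing algorithms
generous access. An \emph{instance} consists of an LM, a feature map, a
potential and a weight $b>0$. An algorithm is told $b$, and the empty prefix is
queried for free. It may then query any child of any prefix already queried,
adaptively and in any order. A query at an unfinished $u$ reveals $\phi(u)$ and
the entire distribution $p(\cdot\mid u)$. A query at a finished $u$ reveals
$\Phi(u)$. The algorithm outputs $\bot$ or a queried response. This model
includes beam search, backtracking, tree search, and learning twists from
rollouts.

Consider the instances of depth at most $K$ that have a $(\Gamma,0)$-cover from
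$\G$. Let $Q(\G,K,\Gamma)$ be the least worst-case expected number of queries of
an algorithm with TV error at most $1/4$ on all of them.

\begin{theorem}[The price of an unknown twist]
\label{thm:minimax}
For every twist class with $\sens(\G)<\infty$ there is a constant $c_\G$ such
that, for all $K\ge3$ and $\Gamma\ge c_\G K$,
\[
 \tfrac1{50}\,K\,\Gamma\,\sens(\G)\ \le\ Q(\G,K,\Gamma)\ \le\ 16\,K\,\Gamma\,\sens(\G).
\]
The upper bound holds for all $K$ and all $\Gamma>0$. If $\sens(\G)=\infty$,
then $Q(\G,K,\Gamma)/(K\Gamma)\to\infty$ as $\Gamma/K\to\infty$ with $K\ge3$.
\end{theorem}

The lower bound is proved separately for each class, and its hard instances
use product-threshold potentials $\Phi^\tau$. Thus a sampler that is off-policy
and never revisits a step is, in the worst case, as good as any sampler.

\xhdr{Off-policy calibration} We now restore the prompts and fix $b>0$. Let
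$\ell(x,y)\in[0,1]$ be a loss and $r(x,y)\in[0,1]$ a utility, both zero at
$\bot$. Let $\calP$ be a fixed finite family of potentials, for example all
floating-point thresholds of several scorers. Fix $\alpha\in(0,1)$ and
$n\ge2$. Run Algorithm~\ref{alg:main} once on each of the prompts
$x_1,\dots,x_{2n}$, with independent randomness, and annotate the returned
responses. Let $\hat L_i(\Phi)$ and $\hat U_i(\Phi)$ be the means of $\ell$ and
$r$ under the empirical posterior \eqref{eq:empirical} of run $i$. Put
$\Delta=\sqrt{\log(5n|\calP|)/(2n)}$ and
\begin{align*}
 \hat\Phi&\in\arg\max\Big\{\textstyle\sum_{i\le n}\hat U_i(\Phi)\ :\
 \Phi\in\calP,\ \ \frac1n\sum_{i\le n}\hat L_i(\Phi)\le\alpha-3\Delta\Big\},\\
 \hat\lambda&=\max\Big\{\lambda\in[0,1]\ :\
 \textstyle1+\sum_{i=n+1}^{2n}\hat L_i(\lambda\hat\Phi)\le\alpha(n+1)\Big\}.
\end{align*}
Either quantity is set to zero if its constraint is infeasible. Scaling the
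potential by $\lambda$ amounts to raising the abstention weight. The loss is
monotone in this parameter, so no monotone envelope is needed. At test time we
make a fresh run and draw $y_\test$ from $\hat\pi^{\hat\lambda\hat\Phi}$.

\begin{theorem}[Risk control and utility]
\label{thm:calibration}
\leavevmode
\begin{enumerate}[(i)]
\item If $x_1,\dots,x_{2n},x_\test$ are exchangeable, then
$\E\,\ell(x_\test,y_\test)\le\alpha$.
\item Suppose the prompts are i.i.d. Let $\Phi\in\calP$ have a
$(\Gamma_x,\delta_x)$-cover from $\G$ at each prompt $x$, and put
$\epsilon=\E\min\{1,\delta_x+4\Gamma_x/N\}$. Let $L(\Phi)$ and $U(\Phi)$ be the
expected loss and utility of the exact posterior $\pi^\Phi$. If
$L(\Phi)\le\alpha-\epsilon-4\Delta$, then
\[
 \E\,r(x_\test,y_\test)\ge U(\Phi)-\epsilon-3\Delta.
\]
\end{enumerate}
\end{theorem}

Given Theorem~\ref{thm:upper}, the proof is a standard combination of
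Hoeffding's inequality and conformal risk control \citep{crc}. The benchmark
in (ii) may condition on events that independent sampling would never reach,
and the number of particles per prompt does not grow with $|\calP|$.

\section{Case Studies}
\label{sec:cases}

To use the theorems one needs an allocation rule. We give three
constructions and then apply them. Proofs are in Appendix~\ref{app:cases}.

\subsection{Allocation Rules}

A \emph{judge} is a function $J:\calZ^2\to[0,1]$ with $J(z',z)+J(z,z')\ge1$ for
all $z,z'$. We read $J(z',z)$ as the probability that $z'$ is rated at least as
good as $z$. No transitivity is assumed.

\begin{proposition}
\label{prop:rules}
\leavevmode
\begin{enumerate}[(a)]
\item The class of all seminorms on $\mathbb R^d$ has total sensitivity $d$. Its
sensitivities are the values of the linear programs
$\max\{\theta\cdot z:\sum_{z'}m(z')|\theta\cdot z'|\le1\}$.
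\item Let $J$ be a judge, $\kappa\ge1$ and $0<\beta\le\frac12$. Consider the
multiples of the functions $b+f$, where $f:\calZ\to[0,1]$ satisfies
$J(z',z)f(z)\le\kappa f(z')$ for all $z,z'$. This class has the allocation rule
\[
 \sigma(m,z)=\frac{\kappa}{\sum_{z'}m(z')\,\big(\beta+(1-\beta)J(z',z)\big)},
\]
with budget $4\kappa\log(1/\beta)$.
\item For $i\le d$, let $\G_i$ have a rule $\sigma_i$ with budget $B_i$, and fix
a function $h_i:\calZ\to[0,\infty)$. Consider all $g$ such that
$\max_ih_ig_i\le g\le\sum_ih_ig_i$ for some $g_i\in\G_i$. This class has the rule
$\sigma(m,z)=\sum_{i:\,h_i(z)>0}h_i(z)\,\sigma_i(h_im,z)$, with budget
$\sum_iB_i$.
\end{enumerate}
\end{proposition}

\subsection{Polynomial Samplers}

\begin{corollary}
\label{cor:cases}
Assume \eqref{eq:action}, let $\kappa\ge1$, and in (b) and (c) let
$0<\beta\le\frac12$. In each case below, Algorithm~\ref{alg:main} attains TV
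error $\epsilon$ with at most the stated expected number of generated claims.
The conditions refer to unfinished prefixes $u,v$ of a common length $k$.
\begin{enumerate}[(a)]
\item \textbf{Untrained probes.} Suppose $\phi(u)\in\mathbb R^d$ and
$V(u)\le\|\phi(u)\|_k\le\kappa V(u)$ for unknown seminorms $\|\cdot\|_k$, such as
$|\theta_k\cdot\phi(u)|$. The cost is $4K^2A\kappa d/\epsilon$.
\item \textbf{Pairwise judges.} Suppose a judge on prefixes satisfies
$J(v,u)V(u)\le\kappa V(v)$. The cost is $16K^2A\kappa\log(1/\beta)/\epsilon$.
\item \textbf{Product thresholds over latent states.} Let $\Phi=\Phi^\tau$.
Suppose we observe $S(u)$ and a probability vector $(h_1(u),\dots,h_d(u))$, and
that unknown nonincreasing functions $F_{k,i}$ with values in $[0,1]$ satisfy,
for all $t>0$,
\[
 \P\Big(\tfrac{S(Y)}{S(u)}\ge t\ \Big|\ u\Big)\ \le\ \sum_{i=1}^dh_i(u)F_{k,i}(t)\ \le\
 \kappa\,\P\Big(\tfrac{S(Y)}{S(u)}\ge t\ \Big|\ u\Big).
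\]
The cost is $16K^2A\kappa d\log(1/\beta)/\epsilon$, and one run serves every
$\tau$ for which \eqref{eq:action} holds.
\item \textbf{Regular constraints.} Suppose responses consist of $K$
independent symbols, and $\Phi$ indicates acceptance by a nondeterministic
finite automaton with $d$ states. The cost is $4K^2Ad/\epsilon$.
\end{enumerate}
\end{corollary}

\xhdr{Probes and judges} In (a), it is enough that a good probe exists. It is
never fitted, and no response needs to have passed beforehand. Condition (b)
holds with $\kappa=1$ for the Bradley--Terry judge $J(v,u)=V(v)/(V(u)+V(v))$. It
also holds for any judge that is correct when two values differ by more than a
factor $\kappa$, and is arbitrary otherwise. The rule compares all pairs of
particles at each step.

\xhdr{Thresholds} Condition (c) holds with $\kappa=1$ when a hidden Markov model
with $d$ states emits the claims and their scores, and $h(u)$ is the
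conditional law of the hidden state. No mixing assumption is needed. In the
example of Observation~\ref{obs:naive} we have $d=\kappa=1$ and $A=2$. Hence
$O(K^3/\epsilon)$ claims suffice for all thresholds at once.

\xhdr{Counting} Take uniform bits and $b=0$ in (d), so that $\Gamma=2K$. Then
$2^KZ$ is the number of accepted words of length $K$. Approximating it in
polynomial time was a long-standing problem, solved by \citet{arenas}. Our rule
is explicit. If $R(u)$ is the set of states reachable on input $u$, then
\[
 \sigma_u=\sum_{i\in R(u)}\frac1{m_k\{v:\ i\in R(v)\}}.
\]
By Theorem~\ref{thm:upper} and Markov's inequality, $N=O(K/\epsilon^2)$ gives
relative error $\epsilon$ with probability $3/4$. Each step has at most $Nd$
particles in expectation. Their reachable sets are updated by two Boolean
matrix products, and the remaining work is $O(d)$ per particle. If $d\times d$
matrices are multiplied in $O(d^\omega)$ operations, the expected total is
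$O(K^2d^\omega/\epsilon^2)$, counting arithmetic and Poisson draws at unit cost.
The best earlier bound known to us is $O(K^2d^3\log(Kd)/\epsilon^2)$ at constant
confidence \citep{meel}.

\subsection{Expensive Classes}

Theorem~\ref{thm:minimax} also rules out plausible designs. The log-linear
twists $e^{\theta\cdot z}$ on $\{0,1\}^d$ can concentrate on any single point.
Their total sensitivity is therefore $2^d$, against $d$ for seminorms.
Similarly, let $z=(z_1,z_2)\in(0,1]^2$ be a pair of scores. The twists
$b+\ind{z_1\ge\tau_1\text{ or }z_2\ge\tau_2}$ have total sensitivity at most
$8\log(1/\beta)$ for $\beta\le\frac12$, by Proposition~\ref{prop:rules}(b,c).
With ``and'' in place of ``or'', it is at least $1/\beta$. Indeed, under the
uniform measure on $n$ pairwise incomparable points, each point has
sensitivity $(b+1)/(b+1/n)$, which tends to $1/\beta$.

\section{Related Work}
\label{sec:related}

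\xhdr{Guarantees for guided generation} Posterior inference is an established
approach to steering LMs \citep{lew,zhao,loula}. \citet{rohatgi} analyze
backtracking with an approximate value function, \citet{zhu} analyze SMC under
bounded Bellman error, and \citet{golowich} analyze SMC under $\chi^2$ and
coverage conditions. In each case the twist is an input. Under uniform
two-sided accuracy, \citet{rohatgi} and \citet{golowich} also obtain
polylogarithmic dependence on $1/\epsilon$, which we do not. Twists can be
learned from pilot runs \citep{heng,zhao}. Theorem~\ref{thm:minimax} limits what
such learning can save when only a cover is promised.

\xhdr{Sensitivity sampling and universal ensembles} \citet{langberg}
introduced sensitivities to sample once for a whole class of integrands. For a
fixed measure, the total sensitivity is the sum of \citet{shtarkov} for the
tilted distributions. The $1/k$ ensemble of \citet{hesselbo} applies the same
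principle to monotone functions of an energy. Proposition~\ref{prop:rules}(a)
is the standard bound for $\ell_1$ sensitivities, and the logarithmic sum in (b)
is a weighted relative of an inequality for feedback graphs \citep{alon}. These
results concern a given measure. Here the measure lives on an exponentially
large tree and is accessible only through the output of earlier steps.

\xhdr{Branching particle methods} Algorithm~\ref{alg:main} belongs to the
family of weighted splitting methods, which includes go-with-the-winners
\citep{aldous} and weighted ensembles \citep{huber}. Poisson resampling appears
in \citet{cakala}. Bounding an output probability from below by Jensen's
inequality along a distinguished path is familiar from particle Gibbs
\citep{lindsten,andrieu}. The reserve is what lets us carry out this argument
with one-sided covers and data-dependent allocations.

\xhdr{Risk control for sampling distributions} The posterior family, the
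abstention atom, and calibration against an empirical posterior are due to
\citet{source}. Their comparison with the exact posterior is asymptotic in the
number of independent particles. \citet{prinster} calibrate a bound on the
likelihood ratio between a safe and an optimized policy. Our contribution to
this line is a particle set that reaches rare events and can still be reused
across potentials.

\section{Discussion: Limitations \& Future Directions}

\xhdr{Scope of optimality} Theorem~\ref{thm:minimax} concerns constant accuracy
and $\Gamma\ge c_\G K$, and its hard instances have a small abstention weight. For
seminorms, the proof shows that $\Gamma\ge4(K+d)$ is enough. We do not claim that
the rate $1/\epsilon$ is optimal. Stronger promises than a cover, such as exact
realizability, may make learning worthwhile for some classes.

\xhdr{Finding good features} We report no experiments. Whether the hidden states
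or judges of current LMs admit covers with moderate $\Gamma$ is an empirical
question. A poor class can reduce utility, but by
Theorem~\ref{thm:calibration}(i) it cannot break risk control.

\xhdr{Other costs} Our general bounds count model calls. The rules in
Sec.~\ref{sec:cases} take polynomial time in the number of particles, but
sensitivities may be hard to compute for other classes. Calibration also
annotates every returned response, and subsampling these annotations is a
natural next step.

\begin{thebibliography}{99}

\bibitem[Aldous and Vazirani(1994)]{aldous}
D.~Aldous and U.~Vazirani. ``Go with the winners'' algorithms. In \emph{FOCS}, 1994.

\bibitem[Alon et~al.(2017)]{alon}
N.~Alon, N.~Cesa-Bianchi, C.~Gentile, S.~Mannor, Y.~Mansour, and O.~Shamir.
Nonstochastic multi-armed bandits with graph-structured feedback.
\emph{SIAM Journal on Computing}, 2017.

\bibitem[Andrieu et~al.(2018)]{andrieu}
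C.~Andrieu, A.~Lee, and M.~Vihola. Uniform ergodicity of the iterated conditional
SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli}, 2018.

\bibitem[Angelopoulos et~al.(2024)]{crc}
A.~N. Angelopoulos, S.~Bates, A.~Fisch, L.~Lei, and T.~Schuster.
Conformal risk control. In \emph{ICLR}, 2024.

\bibitem[Arenas et~al.(2021)]{arenas}
M.~Arenas, L.~A. Croquevielle, R.~Jayaram, and C.~Riveros. \#NFA admits an FPRAS:
Efficient enumeration, counting, and uniform generation for logspace classes.
\emph{Journal of the ACM}, 2021.

\bibitem[Caka{\l}a et~al.(2021)]{cakala}
T.~Caka{\l}a, B.~Miasojedow, and W.~Niemiro. Particle MCMC with Poisson resampling:
Parallelization and continuous time models.
\emph{Journal of Computational and Graphical Statistics}, 2021.

\bibitem[Emmenegger et~al.(2026)]{source}
N.~Emmenegger, T.~X. Olausson, A.~Solar-Lezama, and C.~Podimata.
Conformal language modeling via posterior sampling. arXiv:2606.03731, 2026.

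\bibitem[Golowich et~al.(2026)]{golowich}
N.~Golowich, F.~Chen, D.~Rohatgi, R.~Singhal, C.~Domingo-Enrich, D.~J. Foster, and
A.~Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in
language model inference. arXiv:2603.07887, 2026.

\bibitem[Heng et~al.(2020)]{heng}
J.~Heng, A.~N. Bishop, G.~Deligiannidis, and A.~Doucet.
Controlled sequential Monte Carlo. \emph{Annals of Statistics}, 2020.

\bibitem[Hesselbo and Stinchcombe(1995)]{hesselbo}
B.~Hesselbo and R.~B. Stinchcombe. Monte Carlo simulation and global optimization
without parameters. \emph{Physical Review Letters}, 1995.

\bibitem[Huber and Kim(1996)]{huber}
G.~A. Huber and S.~Kim. Weighted-ensemble Brownian dynamics simulations for protein
association reactions. \emph{Biophysical Journal}, 1996.

\bibitem[Langberg and Schulman(2010)]{langberg}
M.~Langberg and L.~J. Schulman. Universal $\epsilon$-approximators for integrals.
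In \emph{SODA}, 2010.

\bibitem[Lew et~al.(2023)]{lew}
A.~K. Lew, T.~Zhi-Xuan, G.~Grand, and V.~K. Mansinghka. Sequential Monte Carlo
steering of large language models using probabilistic programs. arXiv:2306.03081, 2023.

\bibitem[Lindsten et~al.(2015)]{lindsten}
F.~Lindsten, R.~Douc, and E.~Moulines. Uniform ergodicity of the particle Gibbs
sampler. \emph{Scandinavian Journal of Statistics}, 2015.

\bibitem[Loula et~al.(2025)]{loula}
J.~Loula et~al. Syntactic and semantic control of large language models via
sequential Monte Carlo. In \emph{ICLR}, 2025.

\bibitem[Meel and de~Colnet(2025)]{meel}
K.~S. Meel and A.~de~Colnet. Towards practical FPRAS for \#NFA: Exploiting the power
of dependence. In \emph{PODS}, 2025.

\bibitem[Mohri and Hashimoto(2024)]{mohri}
C.~Mohri and T.~Hashimoto. Language models with conformal factuality guarantees.
In \emph{ICML}, 2024.

\bibitem[Prinster et~al.(2026)]{prinster}
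D.~Prinster, C.~Fannjiang, J.~W. Park, K.~Cho, A.~Liu, S.~Saria, and S.~Stanton.
Conformal policy control. In \emph{ICML}, 2026. arXiv:2603.02196.

\bibitem[Rohatgi et~al.(2025)]{rohatgi}
D.~Rohatgi, A.~Shetty, D.~Saless, Y.~Li, A.~Moitra, A.~Risteski, and D.~J. Foster.
Taming imperfect process verifiers: A sampling perspective on backtracking.
arXiv:2510.03149, 2025.

\bibitem[Shtarkov(1987)]{shtarkov}
Y.~M. Shtarkov. Universal sequential coding of single messages.
\emph{Problems of Information Transmission}, 1987.

\bibitem[Zhao et~al.(2024)]{zhao}
S.~Zhao, R.~Brekelmans, A.~Makhzani, and R.~Grosse. Probabilistic inference in
language models via twisted sequential Monte Carlo. In \emph{ICML}, 2024.

\bibitem[Zhu and Lu(2026)]{zhu}
Y.~Zhu and Y.~Lu. On the power of (approximate) reward models for inference-time
scaling. arXiv:2602.01381, 2026.

\end{thebibliography}

\appendix

\section{The Cost of Unguided Particles}
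\label{app:naive}

\begin{proof}[Proof of Observation~\ref{obs:naive}]
Call a claim \emph{low} if its score is $\frac12$. A response passes exactly when
it has at most $K/4$ low claims. Let $E$ be the set of responses with at most
$3K/32$ low claims among the first $K/4$. Conditionally on passing, this count
has mean at most $K/16$ by symmetry. By Markov's inequality, $E$ has conditional
probability at least $\frac13$. Since $Z\ge2^{-K}=b$, its posterior probability is
at least $\frac16$. Under the prior, the count is binomial with $K/4$ trials and
mean $K/8$, so Hoeffding's inequality gives $p(E)\le e^{-K/128}$. The method
therefore outputs a member of $E$ with probability at most $Me^{-K/128}$.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:method}}
\label{app:method}

\subsection{Proof of Theorem~\ref{thm:upper} (Sampling Guarantee)}

Let $\calF_k$ be the history of the run up to the construction of $m_k$. Define
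$Pf(u)=\sum_cp(c\mid u)f(uc)$ for unfinished $u$, and $Pf(u)=f(u)$ for finished
$u$. Note that $PV=V$. We use two elementary facts.

\begin{fact}
\label{fact:mean}
Given $\calF_k$, the numbers of times that the various children $uc$ are drawn are
independent Poisson variables with means $Nm_k(u)\sigma_u\,p(c\mid u)$.
Consequently, for every $f\ge0$,
\[
 \E[m_{k+1}(f)\mid\calF_k]\le m_k(Pf).
\]
\end{fact}

The first statement is Poisson thinning. For the second, a prefix $u$ contributes
exactly $m_k(u)Pf(u)$ in expectation, unless it is unfinished with $\sigma_u=0$,
in which case it contributes nothing.

\begin{fact}
\label{fact:poisson}
If $X\sim\mathrm{Poisson}(\lambda)$ and $f\ge0$ is defined on the positive
integers, then $\E[Xf(X);\,X\ge1]=\lambda\,\E f(X+1)$.
\end{fact}

This follows from $j\,\P(X=j)=\lambda\,\P(X=j-1)$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:rule}, the conditional expected number of claims drawn at step $k$ is
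$N\sum_um_k(u)\sigma_u\le NB$. This proves the cost bound. Fix a potential $\Phi$
with a $(\Gamma,\delta)$-cover $(g_k)$, and drop the superscript $\Phi$. At step $k$
we use only the twist $g_k$ and the rule of that step, so the features, class and
rule may depend on $k$.

\step{Step 1: The reserve} Put $\eta=2/N$. On the support of $\mu_k$ define, by
backward recursion,
\[
 D_K=0,\qquad D_k=\eta g_k+PD_{k+1},\qquad H_k=V+D_k.
\]
Then $H_K=\Phi$ and $PH_{k+1}=H_k-\eta g_k$. Fact~\ref{fact:mean} gives
\begin{equation}
\label{eq:drift}
 \E[m_{k+1}(H_{k+1})\mid\calF_k]\le m_k(H_k)-\eta\,m_k(g_k).
\end{equation}
At the empty prefix, \eqref{eq:mass} gives
\begin{equation}
\label{eq:root}
 D_0(\emptyset)=\eta\sum_{k<K}\mu_k(g_k)\le\eta\Gamma(b+Z).
\end{equation}

\step{Step 2: Most responses have a small reserve} Call a response $y$ \emph{good}
if $\Phi(y)>0$, it is covered, and $D_k(y_{\le k})\le V(y_{\le k})$ for all
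$1\le k\le K$. Under the prior, let $T$ be the first $k\ge1$ with
$D_k(Y_{\le k})>V(Y_{\le k})$, or $\infty$ if there is none. The process
$V(Y_{\le k})$ is a martingale ending at $\Phi(Y)$, and $D_k(Y_{\le k})$ is a
nonnegative supermartingale. By optional stopping,
\[
 \E[\Phi(Y);\,T\le K]=\E[V(Y_{\le T});\,T\le K]
 \le\E[D_T(Y_{\le T});\,T\le K]\le D_0(\emptyset).
\]
Dividing by $b+Z$ and using \eqref{eq:root},
\begin{equation}
\label{eq:bad}
 \pi(\text{responses that are not good})\le\delta+\eta\Gamma.
\end{equation}

\step{Step 3: Following a good response} Fix a good $y$ and define
\[
 \Psi_k=\frac{m_k(y_{\le k})}{b+m_k(H_k)},
\]
with $\Psi_k=0$ when the numerator vanishes. Otherwise the denominator is
positive, because $\Phi(y)>0$ implies $V(y_{\le k})>0$. We claim that
\begin{equation}
\label{eq:induction}
 \E[\Psi_{k+1}\mid\calF_k]\ge p_k\Psi_k,\qquad\text{where}\quad
 p_k=\P(Y_{\le k+1}=y_{\le k+1}\mid Y_{\le k}=y_{\le k}).
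\end{equation}
Write $u=y_{\le k}$ and $v=y_{\le k+1}$. We may assume $m_k(u)>0$. If $u$ is
finished, then $v=u$, $p_k=1$ and $m_{k+1}(u)=m_k(u)$. In this case
\eqref{eq:induction} follows from Jensen's inequality and \eqref{eq:drift}.

Suppose $u$ is unfinished. Since $y$ is good, \eqref{eq:cover} and \eqref{eq:rule}
give
\[
 0<H_{k+1}(v)\le2V(v)\le2g_k(u)\le2\sigma_u\,m_k(g_k).
\]
Hence $\sigma_u>0$, and the weight $w=1/(N\sigma_u)$ of a child of $u$ satisfies
\begin{equation}
\label{eq:pay}
 wH_{k+1}(v)\le\eta\,m_k(g_k).
\end{equation}
By Fact~\ref{fact:mean}, given $\calF_k$ we have $m_{k+1}(v)=wX$, where $X$ is
Poisson with mean $m_k(u)p_k/w$ and is independent of the rest of $m_{k+1}$.
Increasing $X$ by one increases $m_{k+1}(H_{k+1})$ by $wH_{k+1}(v)$. We apply
Fact~\ref{fact:poisson}, then Jensen's inequality with \eqref{eq:drift}, and then
\eqref{eq:pay}:
\begin{align*}
 \E[\Psi_{k+1}\mid\calF_k]
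 &=m_k(u)\,p_k\ \E\left[\frac1{b+m_{k+1}(H_{k+1})+wH_{k+1}(v)}\ \middle|\ \calF_k\right]\\
 &\ge\frac{m_k(u)\,p_k}{b+m_k(H_k)-\eta\,m_k(g_k)+wH_{k+1}(v)}
 \ \ge\ p_k\Psi_k.
\end{align*}
This proves \eqref{eq:induction}. Now $\prod_kp_k=p(y)$,
$\Psi_0=1/(b+Z+D_0(\emptyset))$, and $\hat\pi(y)=\Phi(y)\Psi_K$. Iterating
\eqref{eq:induction} and using \eqref{eq:root},
\begin{equation}
\label{eq:pointwise}
 q(y)\ge\frac{p(y)\Phi(y)}{b+Z+D_0(\emptyset)}\ge\frac{\pi(y)}{1+\eta\Gamma}
 \qquad\text{for every good }y.
\end{equation}

\step{Step 4: Total variation} Fact~\ref{fact:mean} gives $\E\,m_K(\Phi)\le Z$. If
$b>0$, Jensen's inequality yields $q(\bot)=\E[b/(b+m_K(\Phi))]\ge\pi(\bot)$. If
$b=0$, then $\pi(\bot)=0\le q(\bot)$. By \eqref{eq:bad} and \eqref{eq:pointwise},
\[
 \TV(q,\pi)=\sum_y\big(\pi(y)-q(y)\big)_+\le(\delta+\eta\Gamma)+\eta\Gamma=\epsilon.
\]

\step{Step 5: The normalizing constant} Keep the same run, but form both
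posteriors with the abstention weight $b'=b+Z$. Since $b'\ge b$, the twists are
still a $(\Gamma,\delta)$-cover. Put $W=(b'+m_K(\Phi))/(b'+Z)$, so that $W>0$ and
$\E W\le1$. The exact abstention probability is $a=b'/(b'+Z)\ge\frac12$, and that
of the sampler is $a\,\E[1/W]$. Step 4 gives $a\,\E[1/W]\le a+\epsilon$, so
$\E[1/W]\le1+2\epsilon$. By the Cauchy--Schwarz inequality,
\[
 (\E|W-1|)^2\le\E W\cdot\E\frac{(W-1)^2}{W}\le\E W-2+\E\frac1W\le2\epsilon.
\]
Therefore $\E|m_K(\Phi)-Z|\le(b+2Z)\sqrt{2\epsilon}\le3\sqrt\epsilon\,(b+Z)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax} (Optimality)}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with the rule $\sigma_\G$ and
$N=16\Gamma$. For the lower bound, fix any $0<s<\sens(\G)$. We show that
$Q(\G,K,\Gamma)\ge K\Gamma s/48$ whenever $K\ge3$ and $\Gamma/K$ is at least a
constant depending on $\G$ and $s$. Taking $s=\frac{48}{50}\sens(\G)$, or $s$
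arbitrarily large if $\sens(\G)=\infty$, proves the theorem.

\step{Step 1: A witness for the sensitivity} By the definition of $\sens(\G)$,
there are a finitely supported probability measure $\nu$ on $\calZ$ and twists
$h^z\in\G$, one for each $z\in\operatorname{supp}\nu$, such that
\[
 h^z(z)=1,\qquad t_z:=\frac{\nu(z)}{\nu(h^z)}\in(0,1],\qquad\sum_zt_z\ge s.
\]
Here we have discarded the points where all twists vanish, and rescaled the
measure and the twists. None of this changes the sum. Assume
\begin{equation}
\label{eq:large}
 \Gamma\ge4\max_z\Big(\frac1{\nu(z)}+\frac K{t_z}\Big),
\end{equation}
which holds once $\Gamma/K$ is large enough. Set
$a_z=\lfloor\Gamma t_z/4\rfloor$ and $b=\min_z\nu(z)/\Gamma$. Since
$\Gamma t_z/4\ge1$, we have $a_z\ge\Gamma t_z/8$.

\step{Step 2: The instances} In the \emph{reference instance}, the first claim is
a \emph{lane} $z\sim\nu$. Claims $2,\dots,K-1$ are independent and uniform on
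$\{1,\dots,a_z\}$, and claim $K$ is an end marker. Every nonempty prefix in lane
$z$ has feature $z$. The empty prefix has a fixed feature
$z_0\in\operatorname{supp}\nu$. The potential is identically zero, so the zero
twists form a $(\Gamma,0)$-cover.

Let $\Omega$ be the set of triples $\xi=(z,j,i)$ with $z\in\operatorname{supp}\nu$,
$2\le j\le K-1$ and $1\le i\le a_z$. A prefix has \emph{tag} $\xi$ if it lies in
lane $z$, has length $j$, and ends with the claim $i$. Instance $\xi$ differs from
the reference in one respect: a prefix with tag $\xi$ is followed immediately by
the end marker, and the resulting response has potential $1$. This is the
potential $\Phi^\tau$ with $\tau=1$, if all other end markers receive score
$\frac12$ and every remaining claim receives score $1$. Since $K\ge3$,
\begin{equation}
\label{eq:count}
 |\Omega|=(K-2)\sum_za_z\ge\frac K3\cdot\frac{\Gamma s}8.
\end{equation}

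\step{Step 3: Every instance has a cover} In instance $\xi=(z,j,i)$ we have
$Z=\nu(z)/a_z\ge4b$. A passing response $y$ has $j+1$ claims. Along it,
$V(y_{\le k})=1/a_z$ for $1\le k<j$, and $V(y_{\le k})=1$ for $k\ge j$. Every
passing response is therefore covered by
\[
 g_0=\frac{h^{z_0}}{a_z},\qquad g_k=\frac{h^z}{a_z}\quad(1\le k\le j-2),\qquad
 g_{j-1}=g_j=h^z,\qquad g_k=0\quad(k>j).
\]
We have $\mu_0(g_0)=1/a_z$, and $\mu_k(h^z)\le\nu(h^z)=\nu(z)/t_z$ for $k\ge1$. By
\eqref{eq:large} and the choice of $a_z$,
\[
 \frac1Z\sum_k\mu_k(g_k)\le\frac1{\nu(z)}+\frac K{t_z}+\frac{2a_z}{t_z}
 \le\frac\Gamma4+\frac\Gamma2\le\Gamma.
\]

\step{Step 4: Counting queries} Take an algorithm with TV error at most $\frac14$
on all these instances. In instance $\xi$, the posterior gives probability at
least $\frac45$ to passing responses, so the algorithm outputs one with
probability at least $\frac12$. To do so it must query a prefix with tag $\xi$.

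Run the algorithm with the same random bits on instance $\xi$ and on the
reference. The two runs receive the same answers until a prefix with tag $\xi$ is
queried. Hence the reference run also queries such a prefix with probability at
least $\frac12$. Each prefix has at most one tag. Summing over $\xi$ and using
\eqref{eq:count}, the reference run makes at least
$|\Omega|/2\ge K\Gamma s/48$ queries in expectation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:calibration} (Calibration)}

\begin{proof}
Give the test prompt and its run the index $2n+1$.

\step{Step 1: Validity} The pairs consisting of a prompt and its run are
exchangeable. Condition on the first $n$ pairs. This fixes $\hat\Phi$ and leaves
the other $n+1$ pairs exchangeable. If $m^i$ is the output of run $i$, then
\[
 \hat L_i(\lambda\hat\Phi)=\frac{\lambda\,m^i(\hat\Phi\ell)}{b+\lambda\,m^i(\hat\Phi)}.
\]
This function of $\lambda$ is continuous and nondecreasing, takes values in
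$[0,1]$, and vanishes at $0$. Let $\lambda^*$ be the largest $\lambda\in[0,1]$ with
$\sum_{i=n+1}^{2n+1}\hat L_i(\lambda\hat\Phi)\le\alpha(n+1)$. Since
$\hat L_{2n+1}\le1$, we have $\hat\lambda\le\lambda^*$. Since $\lambda^*$ is a
symmetric function of the last $n+1$ pairs,
\[
 \E\,\ell(x_\test,y_\test)=\E\,\hat L_{2n+1}(\hat\lambda\hat\Phi)
 \le\E\,\hat L_{2n+1}(\lambda^*\hat\Phi)
 =\E\Big[\frac1{n+1}\sum_{i=n+1}^{2n+1}\hat L_i(\lambda^*\hat\Phi)\Big]\le\alpha.
\]

\step{Step 2: Concentration} Now let the prompts be i.i.d. For a fixed potential
$\Phi'$, put $\tilde L(\Phi')=\E\hat L_1(\Phi')$ and
$\tilde U(\Phi')=\E\hat U_1(\Phi')$. Consider the event on which both of the
following hold:
\begin{itemize}
\item for every $\Phi'\in\calP$, the averages of $\hat L_i(\Phi')$ and
$\hat U_i(\Phi')$ over $i\le n$ are within $\Delta$ of their means;
\item $\frac1n\sum_{i=n+1}^{2n}\hat L_i(\hat\Phi)\le\tilde L(\hat\Phi)+\Delta$.
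\end{itemize}
We apply Hoeffding's inequality, conditionally on $\hat\Phi$ for the second item.
The event fails with probability at most $(4|\calP|+1)e^{-2n\Delta^2}\le1/n$. Note
that $1/n\le\Delta$, because $n\ge2$.

\step{Step 3: Utility} Theorem~\ref{thm:upper}, averaged over prompts, gives
$\tilde L(\Phi)\le L(\Phi)+\epsilon\le\alpha-4\Delta$ and
$\tilde U(\Phi)\ge U(\Phi)-\epsilon$. On the event of Step 2, $\Phi$ is therefore
feasible in the definition of $\hat\Phi$. It follows that
\[
 \tilde U(\hat\Phi)\ge U(\Phi)-\epsilon-2\Delta
 \qquad\text{and}\qquad\tilde L(\hat\Phi)\le\alpha-2\Delta.
\]
The second inequality gives
$1+\sum_{i=n+1}^{2n}\hat L_i(\hat\Phi)\le1+n(\alpha-\Delta)\le\alpha n$, so
$\hat\lambda=1$. The expected test utility is $\E\,\tilde U(\hat\lambda\hat\Phi)$,
and utilities lie in $[0,1]$. Accounting for the failure probability, it is at
least $U(\Phi)-\epsilon-3\Delta$.
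\end{proof}

\section{Deferred Proofs from Section~\ref{sec:cases}}
\label{app:cases}

\subsection{Proof of Proposition~\ref{prop:rules} (Allocation Rules)}

\begin{proof}
(a) Given a seminorm and a point $z$, the Hahn--Banach theorem provides $\theta$
with $\theta\cdot z=\|z\|$ and $|\theta\cdot z'|\le\|z'\|$ for all $z'$. The
supremum defining $\sigma_\G(m,z)$ may thus be restricted to the seminorms
$z'\mapsto|\theta\cdot z'|$. This gives the linear program.

The linear functionals form a subspace of $L^1(m)$ of dimension $d'\le d$. By
Auerbach's lemma, this subspace has a basis $e_1,\dots,e_{d'}$ with
$m(|e_i|)=1$ such that every $f=\sum_ic_ie_i$ satisfies $|c_i|\le m(|f|)$. Hence
$\sigma_\G(m,z)\le\sum_i|e_i(z)|$ on the support of $m$, and the total is at most
$d$. The uniform measure on the standard basis of $\mathbb R^d$ attains $d$.

(b) Let $g=b+f$, and abbreviate $J=J(z',z)$. Since $\beta g(z)\le\beta(b+1)=b$,
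\[
 \big(\beta+(1-\beta)J\big)g(z)=(1-J)\beta g(z)+Jg(z)
 \le(1-J)b+Jb+\kappa f(z')\le\kappa g(z').
\]
Summing against $m(z')$ gives the first condition of \eqref{eq:rule}.

The budget is unchanged by rescaling $m$, so let $m$ be a probability measure. Put
$\rho(z)=\sum_{z'}m(z')J(z',z)$. Order the support so that
$\rho(z_1)\le\rho(z_2)\le\cdots$, and let $M_i=\sum_{j\le i}m(z_j)$. Then
\[
 M_i\,\rho(z_i)\ge\sum_{j\le i}m(z_j)\rho(z_j)
 \ge\sum_{j,l\le i}m(z_j)m(z_l)J(z_l,z_j)\ge\frac{M_i^2}2,
\]
where the last step uses $J(z_l,z_j)+J(z_j,z_l)\ge1$. Thus $\rho(z_i)\ge M_i/2$, and
\[
 \sum_im(z_i)\,\sigma(m,z_i)
 \le\kappa\sum_i\frac{M_i-M_{i-1}}{\beta+(1-\beta)M_i/2}
 \le\kappa\int_0^1\frac{dt}{\beta+(1-\beta)t/2}
 =\frac{2\kappa}{1-\beta}\log\frac{1+\beta}{2\beta}
 \le4\kappa\log\frac1\beta.
\]

(c) We use in turn the upper bound on $g$, the rules $\sigma_i$, and the lower
bound on $g$:
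\[
 g(z)\le\sum_{i:\,h_i(z)>0}h_i(z)g_i(z)
 \le\sum_{i:\,h_i(z)>0}h_i(z)\,\sigma_i(h_im,z)\,m(h_ig_i)\le\sigma(m,z)\,m(g).
\]
The $i$th term of the rule contributes
$\sum_z(h_im)(z)\,\sigma_i(h_im,z)\le B_i$ to the budget.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cases} (Polynomial Samplers)}

\begin{proof}
In each case we find twists $g'_k$ that satisfy \eqref{eq:twosided} with some
constant $\kappa'$, in a class with budget $B$. This gives a $(KA\kappa',0)$-cover.
Theorem~\ref{thm:upper} with $N=4KA\kappa'/\epsilon$ then gives error $\epsilon$ at
cost $4K^2A\kappa'B/\epsilon$.

(a) Take $g'_k=\|\cdot\|_k$. Then $\kappa'=\kappa$, and $B=d$ by
Proposition~\ref{prop:rules}(a).

(b) At step $k$, let the features be the unfinished prefixes of length $k$
themselves, and take $g'_k=b+V$. Then $\kappa'=1$, and $B=4\kappa\log(1/\beta)$ by
Proposition~\ref{prop:rules}(b).

(c) The feature is $(S(u),h(u))$. Take
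\[
 g'_k(u)=\sum_ih_i(u)\,\big(b+F_{k,i}(\tau/S(u))\big).
\]
The hypothesis at $t=\tau/S(u)$ gives $V\le g'_k\le b+\kappa V$, so
$\kappa'=\kappa$. Each $F_{k,i}(\tau/S)$ is nondecreasing in $S$. It therefore
satisfies the condition of Proposition~\ref{prop:rules}(b), with constant $1$, for
the judge $J(v,u)=\ind{S(v)\ge S(u)}$. Proposition~\ref{prop:rules}(c) gives
$B=4d\log(1/\beta)$, with a rule that does not involve $\tau$.

(d) The feature is the reachable set $R(u)$. Let $f_{k,i}$ be the probability that
the last $K-k$ symbols are accepted from state $i$. By independence, $V(u)$ is the
probability that they are accepted from some state of $R(u)$. This is a function
of $k$ and $R(u)$, and
\[
 \max_{i\in R(u)}f_{k,i}\le V(u)\le\sum_{i\in R(u)}f_{k,i}.
\]
Apply Proposition~\ref{prop:rules}(c) with $h_i(R)=\ind{i\in R}$, and with each
$\G_i$ the class of constants, whose rule $1/m(\calZ)$ has budget $1$. Then
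$g'_k=V$ gives $\kappa'=1$ and $B=d$.
\end{proof}

\end{document}
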